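# A short proof of the local descent property of sequential quadratic programming with exact second derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izmailov and Solodov proved a descent theorem for the sequential quadratic programming method (SQP) using the exact Hessian of the Lagrangian. It applies near a primal-dual solution at which the multiplier is unique and the second-order sufficient condition holds. There, the subproblem admits a short primal-dual step, and every such step satisfies a quadratic descent estimate for the $l_1$-penalty function, provided the penalty parameter exceeds the maximum norm of the new multiplier by a fixed margin. We give a short, self-contained proof of the whole theorem, including the existence of the step. The proof consists of one elementary inequality, applied three times. It requires no convergence theory for Newton-type methods, no stability theorem and no error bound.

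**Keywords:** sequential quadratic programming; exact penalty function; descent direction; second-order sufficiency

**AMS Subject Classification:** 90C30; 90C55; 65K05

## 1. Introduction

This note concerns the nonlinear program

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & h(x)=0,\quad g(x)\le 0,\end{array} \tag{1}
$$

with twice differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. We collect the constraints in $G=(h,g)$ and the multipliers in $y=(\lambda,\mu)$, so that the Lagrangian is $L(x,y)=f(x)+\langle y,G(x)\rangle$.

At an iterate $(x^k,y^k)$, the sequential quadratic programming method (SQP) computes a stationary point $p^k=x^{k+1}-x^k$, with a multiplier $y^{k+1}$, of the subproblem

$$
\begin{array}{ll}\text{minimize} & \langle f'(x^k),p\rangle+\frac12\langle H_kp,p\rangle\\ \text{subject to} & h(x^k)+h'(x^k)p=0,\quad g(x^k)+g'(x^k)p\le 0.\end{array} \tag{2}
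$$

When $H_k$ is positive definite, it is classical that a nonzero $p^k$ is a descent direction for the $l_1$-penalty function with a large enough parameter. That argument does not cover the Newtonian choice

$$
H_k=\frac{\partial^2L}{\partial x^2}(x^k,y^k), \tag{3}
$$

which can be indefinite even at a solution. Izmailov and Solodov [7, Theorem 3.2] showed that descent nevertheless holds for short primal-dual steps, near a solution with a unique multiplier satisfying the second-order sufficient condition. They also showed that such steps exist. Their result is Theorem 3.1 below.

The proof in [7], which is the only earlier one we know of, has three layers. Existence of the step is taken from the local convergence theorem for SQP [6, Theorem 4.14], which goes back to Bonnans [1] (see [8, 11] for extensions). That theorem and the primal error bound of [3] then yield a superlinear estimate for the primal error [7, Theorem 2.2]. Finally, descent is proved by contradiction: one passes to subsequences on which the signs of the inequality constraints are fixed, and checks the conditions defining the critical cone one group at a time.

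We keep one idea from [7], namely that $-p^k$ is almost $x^k-\bar x$, where $\bar x$ is the solution, so the second-order condition should be tested on $-p^k$. The simplification comes from measuring the violation of criticality by a single function $\psi$, the difference between the penalty term and the multiplier term. The second-order condition then becomes one inequality valid for all vectors, and each of the three layers is replaced by a short application of it. In particular, the descent estimate becomes a direct computation, because $\psi$ appears in an exact formula for the predicted decrease. Apart from compactness and Taylor expansions, the only outside fact used is the first-order optimality condition for the sum of a smooth function and a convex function.

The individual devices have classical precedents. Lemma 2.1 is of Finsler–Debreu type [2], and is related to the exactness of penalty functions under second-order sufficiency [5]. The auxiliary function in Proposition 2.2 is Fletcher's $l_1$ model, whose connection with (2) is described in [4]. Minimizing a perturbed problem over a small ball is standard in stability theory; see [9]. Multiplying the stationarity equation by the primal error, as in Proposition 2.3, is a usual way of exploiting second-order sufficiency; compare [1, 3].

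Section 2 proves the basic inequality and uses it to obtain existence of the step and the primal estimate. Section 3 proves the descent theorem. Section 4 records what the same argument gives for nonunique multipliers and for another choice of the penalty parameter.

## 2. On local properties of SQP subproblems

We first fix notation. The norm $\|\cdot\|$ is Euclidean. Let $Y=\mathbb R^l\times\mathbb R^m_+$, and for $z\in\mathbb R^{l+m}$ put

$$
v(z)=\sum_{i\le l}|z_i|+\sum_{i>l}\max\{0,z_i\}=\max\{\langle y,z\rangle\mid y\in Y,\ \|y\|_\infty\le1\}. \tag{4}
$$

Thus $\langle y,z\rangle\le\|y\|_\infty v(z)$ for all $y\in Y$. A point $\bar x$ is stationary for (1), with Lagrange multiplier $\bar y$, if

$$
f'(\bar x)+G'(\bar x)^{\mathrm T}\bar y=0,\qquad \bar y\in Y,\qquad v(G(\bar x))=\langle\bar y,G(\bar x)\rangle=0.
$$

Uniqueness of $\bar y$ is also known as the strict Mangasarian–Fromovitz constraint qualification. The critical cone at $\bar x$ is

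$$
C(\bar x)=\{\xi\mid h'(\bar x)\xi=0,\ \ \langle g_i'(\bar x),\xi\rangle\le0\text{ whenever }g_i(\bar x)=0,\ \ \langle f'(\bar x),\xi\rangle\le0\}.
$$

Let $\bar H=\frac{\partial^2L}{\partial x^2}(\bar x,\bar y)$. The second-order sufficient condition (SOSC) requires that $\langle\bar H\xi,\xi\rangle>0$ on $C(\bar x)\setminus\{0\}$. By compactness of the unit sphere, it provides $\kappa>0$ such that

$$
\langle\bar H\xi,\xi\rangle>\kappa\|\xi\|^2\quad\forall\,\xi\in C(\bar x)\setminus\{0\}. \tag{5}
$$

**Standing assumptions.** The mappings $f$, $h$, $g$ are twice differentiable near $\bar x$, and their second derivatives are continuous at $\bar x$. The point $\bar x$ is stationary, with a multiplier $\bar y$ satisfying SOSC, and $\kappa$ is fixed as in (5). Uniqueness of $\bar y$ is assumed only where stated.

For a point $x$ and an arbitrary symmetric matrix $H$, the Karush–Kuhn–Tucker system of the subproblem, in the unknowns $(p,y)$, is

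$$
f'(x)+Hp+G'(x)^{\mathrm T}y=0,\quad y\in Y,\quad v(z)=\langle y,z\rangle=0,\qquad\text{where } z=G(x)+G'(x)p. \tag{6}
$$

When studying solutions of (6) with $(x,p)$ near $(\bar x,0)$, we may assume that $G(\bar x)=0$. Indeed, if $g_i(\bar x)<0$, then both $g_i(x)$ and $g_i(x)+\langle g_i'(x),p\rangle$ are negative for such $(x,p)$. This constraint therefore contributes nothing to $v(G(x))$, and all that (6) requires of it is a zero multiplier. Deleting it also leaves $\bar H$, $C(\bar x)$ and the multipliers at $\bar x$ unchanged, apart from a zero component.

For $c>\|\bar y\|_\infty$, define

$$
\psi(z)=c\,v(z)-\langle\bar y,z\rangle\ \ge\ (c-\|\bar y\|_\infty)\,v(z)\ \ge\ 0. \tag{7}
$$

This function is Lipschitz continuous and positively homogeneous. The next lemma is the only place where (5) is used.

**Lemma 2.1.** *Let $G(\bar x)=0$ and $c>\|\bar y\|_\infty$. There is $M>0$ such that, for all $(x,H)$ near $(\bar x,\bar H)$,*

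$$
\kappa\|\xi\|^2\le\langle H\xi,\xi\rangle+M\|\xi\|\,\psi(G'(x)\xi)\quad\forall\,\xi\in\mathbb R^n. \tag{8}
$$

*Proof.* If $\psi(G'(\bar x)\xi)=0$, then (7) gives $v(G'(\bar x)\xi)=0$ and $\langle f'(\bar x),\xi\rangle=-\langle\bar y,G'(\bar x)\xi\rangle=0$, so $\xi\in C(\bar x)$. By (5), $\psi(G'(\bar x)\xi)$ is therefore positive on the compact set of unit vectors satisfying $\langle\bar H\xi,\xi\rangle\le\kappa$. Hence, for large $M$, inequality (8) holds strictly on the whole unit sphere when $(x,H)=(\bar x,\bar H)$. It persists there for nearby $(x,H)$ by compactness, and extends to all $\xi$ by homogeneity. □

The first application of (8) produces a solution of (6). We minimize a penalized model, so that feasibility of the subproblem need not be known in advance and the multipliers are automatically bounded.

We use the following standard rule. If $s$ is differentiable, $V$ is finite and convex, and $p$ is a local minimizer of $s(p)+V(b+Jp)$, then $s'(p)+J^{\mathrm T}y=0$ for some $y\in\partial V(b+Jp)$; see [10, Theorems 23.2 and 23.9].

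**Proposition 2.2.** *Suppose that the multiplier $\bar y$ is unique. For every $(x,H)$ near $(\bar x,\bar H)$, system (6) has a solution $(p,y)$, and these solutions can be chosen so that $(p,y)\to(0,\bar y)$ as $(x,H)\to(\bar x,\bar H)$.*

*Proof.* Assume that $G(\bar x)=0$, fix $c>\|\bar y\|_\infty$, and take $M$ from Lemma 2.1. Let $p$ minimize

$$
q(\xi)=\langle f'(x),\xi\rangle+\tfrac12\langle H\xi,\xi\rangle+c\,v(G(x)+G'(x)\xi)
$$

over the ball $\|\xi\|\le2/M$. As $(x,H)\to(\bar x,\bar H)$, the function $q$ converges uniformly on this ball to $\frac12\langle\bar H\xi,\xi\rangle+\psi(G'(\bar x)\xi)$. By (8), the limit is at least $\frac\kappa2\|\xi\|^2$ on the ball. Thus

$$
\tfrac\kappa2\|p\|^2\le q(p)+o(1)\le q(0)+o(1)=o(1).
$$

So $p\to0$, and eventually $p$ is interior to the ball. The first equation of (6) then holds with some $y\in c\,\partial v(z)$. By (4), this inclusion means that

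$$
y\in Y,\qquad\|y\|_\infty\le c,\qquad\langle y,z\rangle=c\,v(z).
$$

The vectors $y$ are bounded, and since $G(\bar x)=0$, each of their accumulation points is a multiplier at $\bar x$. Hence $y\to\bar y$, and eventually $\|y\|_\infty<c$. Now $c\,v(z)=\langle y,z\rangle\le\|y\|_\infty v(z)$ forces $v(z)=\langle y,z\rangle=0$, which is the rest of (6). □

The second application of (8) is to the new primal error.

**Proposition 2.3.** *As $(x,H,p,y)\to(\bar x,\bar H,0,\bar y)$ subject to (6), one has $x+p-\bar x=o(\|x-\bar x\|)$.*

Here $o(t)$ denotes a quantity of norm at most $\varepsilon t$, where $\varepsilon\to0$ in the stated limit. The case $t=0$ is included.

*Proof.* Assume that $G(\bar x)=0$, and put $e=x-\bar x$, $d=e+p$ and $J=G'(x)$. Taylor expansion gives

$$
f'(x)+J^{\mathrm T}\bar y=He+o(\|e\|),\qquad G(x)=Je+O(\|e\|^2). \tag{9}
$$

For $y$ near $\bar y$, every $i>l$ with $\bar y_i>0$ has $y_i>0$, and hence $z_i=0$ by (6). Therefore

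$$
\langle\bar y,z\rangle=\langle y,z\rangle=\psi(z)=0. \tag{10}
$$

Substituting (9) into (6), we obtain

$$
Hd=J^{\mathrm T}(\bar y-y)+o(\|e\|),\qquad Jd=z+O(\|e\|^2).
$$

By (10), it follows that $\psi(Jd)=O(\|e\|^2)$ and

$$
\langle Hd,d\rangle=\langle\bar y-y,\,Jd-z\rangle+o(\|e\|\|d\|)=o(\|e\|^2+\|d\|^2).
$$

So (8), with $\xi=d$ and any fixed $c>\|\bar y\|_\infty$, gives $\kappa\|d\|^2\le o(\|e\|^2+\|d\|^2)$. This means that $d=o(\|e\|)$. □

## 3. On descent for the penalty function

The $l_1$-penalty function, and its predicted change along a step $p$, are

$$
\varphi_c(x)=f(x)+c\,v(G(x)),\qquad\Delta_c(x,p)=\langle f'(x),p\rangle-c\,v(G(x)).
$$

We now state the theorem of Izmailov and Solodov [7, Theorem 3.2]. Its proof is the third application of (8), this time to $-p$.

**Theorem 3.1.** *Under the standing assumptions, let the multiplier $\bar y$ be unique. For each $\bar c>0$ there are $\delta>0$ and $\gamma>0$ such that the following holds for all $(x^k,y^k)\in\mathbb R^n\times\mathbb R^{l+m}$ close enough to $(\bar x,\bar y)$, with $H_k$ given by (3).*

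*(a) Subproblem (2) has a stationary point $p^k$ with a multiplier $y^{k+1}$ such that*

$$
\|(p^k,\,y^{k+1}-y^k)\|\le\delta. \tag{11}
$$

*(b) For every such pair $(p^k,y^{k+1})$ and every*

$$
c_k\ge\|y^{k+1}\|_\infty+\bar c, \tag{12}
$$

*one has*

$$
\varphi_{c_k}'(x^k;p^k)\le\Delta_{c_k}(x^k,p^k)\le-\gamma\|p^k\|^2. \tag{13}
$$

*Proof.* Fix $c=\|\bar y\|_\infty+\bar c/2$ and any $\gamma\in(0,\kappa)$. We claim that

$$
\Delta_c(x,p)\le-\gamma\|p\|^2 \tag{14}
$$

for all $(x,H,p,y)$ satisfying (6) and close enough to $(\bar x,\bar H,0,\bar y)$.

To prove the claim, assume that $G(\bar x)=0$ and keep the notation of the preceding proof. Proposition 2.3 gives $e=-p+o(\|p\|)$, so (9) becomes

$$
f'(x)+J^{\mathrm T}\bar y=-Hp+o(\|p\|),\qquad G(x)=-Jp+o(\|p\|).
$$

By (10), $\langle\bar y,Jp\rangle=-\langle\bar y,G(x)\rangle$. Since $\psi$ is nonnegative and Lipschitz continuous, once $M\|p\|\le1$ we have

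$$
\begin{aligned}
-\Delta_c(x,p)&=-\langle f'(x)+J^{\mathrm T}\bar y,\,p\rangle+\psi(G(x))\\
&\ge\langle Hp,p\rangle+M\|p\|\,\psi(G(x))+o(\|p\|^2)\\
&=\langle Hp,p\rangle+M\|p\|\,\psi(-Jp)+o(\|p\|^2)\\
&\ge\kappa\|p\|^2+o(\|p\|^2),
\end{aligned}
$$

where the last step is (8) with $\xi=-p$. This proves (14).

We return to the original problem and choose $\delta$. As $(x^k,y^k)\to(\bar x,\bar y)$, we have $H_k\to\bar H$. Moreover, (11) gives $\|p^k\|\le\delta$ and $\|y^{k+1}-\bar y\|\le\delta+\|y^k-\bar y\|$. We can therefore fix $\delta$ so small that, for $(x^k,y^k)$ near $(\bar x,\bar y)$, every pair as in (a) satisfies (14) and $\|y^{k+1}-\bar y\|_\infty\le\bar c/2$. Then (12) implies $c_k\ge c$. Since $\Delta_c$ is nonincreasing in $c$, the second inequality in (13) follows. With this $\delta$ fixed, Proposition 2.2 gives (a) for $(x^k,y^k)$ close enough to $(\bar x,\bar y)$.

The first inequality in (13) is the usual consequence of convexity. The vector $z=G(x^k)+G'(x^k)p^k$ satisfies $v(z)=0$, so as $t\downarrow0$,

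$$
v(G(x^k+tp^k))=v\big((1-t)G(x^k)+tz\big)+o(t)\le(1-t)\,v(G(x^k))+o(t).
$$

Hence $\varphi_{c_k}(x^k+tp^k)\le\varphi_{c_k}(x^k)+t\Delta_{c_k}(x^k,p^k)+o(t)$. □

*Remark 1.* The proof allows any $\gamma\in(0,\kappa)$, independently of $\bar c$. The radius $\delta$ can also be made independent of $\bar c$. By Proposition 2.3, we can choose $\delta$ so that (11) implies $\|p^k\|\le2\|x^k-\bar x\|$ for $(x^k,y^k)$ near $(\bar x,\bar y)$. As $(x^k,y^k)\to(\bar x,\bar y)$, we then have $p^k\to0$. The vectors $y^{k+1}$ are bounded and accumulate only at multipliers associated with $\bar x$, so $y^{k+1}\to\bar y$. Thus the same $\delta$ serves for every $\bar c$, and only the neighborhood of $(\bar x,\bar y)$ changes. With this $\delta$, Propositions 2.2 and 2.3 also recover [7, Theorem 2.2].

## 4. Nonunique multipliers and other penalty parameters

In the proof of Theorem 3.1, uniqueness of the multiplier entered only through Proposition 2.2. This gives the following statement.

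**Corollary 4.1.** *Under the standing assumptions alone, for each $\bar c>0$ there are $\delta>0$ and $\gamma>0$ with the following property. If $(x^k,y^k)$ is close enough to $(\bar x,\bar y)$ and $H_k$ is given by (3), then (13) holds for every stationary point $p^k$ of (2) with a multiplier $y^{k+1}$ satisfying (11), and every $c_k$ satisfying (12).*

For equality-constrained problems, descent without a constraint qualification was proved in [7, Theorem 4.1], where (11) is not needed either. Corollary 4.1 allows inequality constraints, but retains (11). It does not assert that a step exists, and existence can indeed fail.

*Example 4.2.* Take $n=1$, $l=2$, $m=0$, $f=0$ and $h(x)=(x,x^2)$. At $\bar x=0$ the critical cone is $\{0\}$, so SOSC holds. For $x\ne0$, the linearized constraints $x+p=0$ and $x^2+2xp=0$ are inconsistent.

Estimate (14) also covers a rule for $c_k$ that does not involve the multipliers.

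**Corollary 4.3.** *Fix $\nu\in(0,1)$. Theorem 3.1 and Corollary 4.1 remain true, with a smaller $\gamma$, if (12) is replaced by*

$$
c_k\ge\bar c,\qquad(1-\nu)\,c_k\,v(G(x^k))\ge\langle f'(x^k),p^k\rangle. \tag{15}
$$

*Proof.* Put $v_k=v(G(x^k))$ and $D=-\Delta_{c_k}(x^k,p^k)$. Condition (15) gives $D\ge\nu\bar c\,v_k$. With $c$, $\gamma$ and $\delta$ as in the proof of Theorem 3.1, estimate (14) yields

$$
\gamma\|p^k\|^2\le-\Delta_c(x^k,p^k)\le D+c\,v_k\le\Big(1+\frac{c}{\nu\bar c}\Big)D.
$$

This is the second inequality in (13), with a smaller constant. The remaining assertions did not use (12). □

Corollary 4.3 contains [7, Theorem 3.3]. That result treats infeasible $x^k$, and adds the nonnegative term $\frac12\max\{0,\langle H_kp^k,p^k\rangle\}$ to the right-hand side of the second inequality in (15).
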